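# How Well Can an Unknown Network Be Detected behind Factors of Arbitrary Strength? Higher-Order CD Tests and a Power Envelope for Gaussian Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pesaran and Xie show that their bias-corrected CD test detects network dependence of order $T^{-1/2}$ once a known number of strong factors has been removed. This paper asks what any test can achieve when the network is unknown and nothing is assumed about the factors beyond a bound $m$ on their number. The errors are Gaussian, serially independent and heteroskedastic across units, the connection matrix has bounded row and column sums, and $n/T$ has a positive finite limit. The information about the network splits into components $\phi_1,\phi_2,\dots$, of which the CD and LM statistics capture the first two. If $m\to\infty$, however slowly, weak factors can reproduce those two, and no test of asymptotic size $\alpha$ can guarantee power above $\Phi\{(\sum_{k\ge3}\phi_k^2)^{1/2}-z_\alpha\}$. A combination of higher-order CD statistics, weighted by the $\phi_k$, attains this bound if $m\le n^\beta$ with $\beta<1/4$. For every $\beta<1/2$, a single such statistic has correct size and has nontrivial power whenever the bound exceeds $\alpha$. The exponent $1/2$ is sharp: with $C\sqrt n\log^2n$ factors, no test can guarantee power above its size, even if the network is known. Arbitrary loadings are handled by an exhaustive screening of units, which is unnecessary when the loadings are sufficiently spread out.

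## 1 Introduction

A common way to model cross-sectional dependence in a large panel is to remove latent factors and then ask whether spatial or network dependence remains (Bailey, Holly and Pesaran, 2016). The second stage needs a test. Juodis and Reese (2022) showed that the CD test of Pesaran (2004) fails when applied to factor residuals. Pesaran and Xie (2021), henceforth PX, corrected its bias and derived the power of the resulting CD\* test against network alternatives of order $T^{-1/2}$. Their theorems require a fixed and known number of strong factors.

Two questions are left open. The first is how much power can be had against these alternatives by any test that does not know the network. The second is what a rejection means. PX note that it may reflect either a network or an omitted factor. They also recall the observation of Chudik, Pesaran and Tosetti (2011) that a growing number of weak factors can represent spatial dependence. A rejection is therefore evidence of a network only if the test keeps its size under factors of every strength, including those too weak to be estimated or counted.

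We study both questions with Gaussian errors, allowing the common component to be any matrix of rank at most $m$. Let $a_{ij}/\sqrt T$ be the leading term of the error correlation that the network induces, and let $\phi_k$ be the limit of $(2\cdot k!)^{-1/2}n^{-1}\sum_{i\ne j}a_{ij}^k$. Put $\nu_q^2=\sum_{k\ge q}\phi_k^2$. The best power that a valid test can guarantee is as follows.

| Number of factors allowed, $m\to\infty$ | Best guaranteed local power |
|---|---|
| $m\le n^\beta$, $\beta<1/4$ | exactly $\Phi(\nu_3-z_\alpha)$ |
| $m\le n^\beta$, $\beta<1/2$ | above $\alpha$ if and only if $\nu_3>0$ |
| $m\ge C\sqrt n\log^2n$ | exactly $\alpha$ |

The terms $\phi_1$ and $\phi_2$ belong to the CD statistic and to the LM statistic of Breusch and Pagan (1980). Neither enters the envelope. A network creates about $n$ correlations of order $n^{-1/2}$, whereas a widely spread factor too weak to remove creates about $n^2$ correlations of order $n^{-1}$. The two patterns have comparable sums of squares, but very different sums of cubes and higher powers.

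The statistics that estimate such sums are the U-statistics of He, Xu, Wu and Pan (2021), who proved their asymptotic independence and compared their powers when there is no factor nuisance. What is new here is their validity behind unrestricted factors, their optimality among all tests, and the limit on the number of factors.

Other related work treats narrower null hypotheses. Without nuisance factors, Cai and Ma (2013) and Hansen, Ploberger and Tong (2026) study the optimality of LM-type tests. Onatski, Moreira and Hallin (2013) derive power envelopes against a weak factor, and Feng, Jiang, Liu and Xiong (2022) combine sum and maximum statistics. Addario-Berry et al. (2010) and Wee and Mao (2025) study the detection of hidden matchings. With factors, Fan, Masini and Medeiros (2023) test the covariance structure of estimated idiosyncratic components, and Zhu (2019) shows that dropping the strong-factor assumption limits other kinds of inference.

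Our impossibility results use the second-moment argument of Janson (1995) and the moment-matching idea of Lepski, Nemirovski and Spokoiny (1999). The screening step uses a compression of Gram matrices in the spirit of Alon and Klartag (2017).

Section 2 gives the model. Section 3 introduces the statistics, and Section 4 extends them to arbitrary loadings. Section 5 derives the power envelope, and Section 6 concludes. The Appendix proves the propositions and theorems, using lemmas established in the Supplement.

**Notations.** For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and maximum absolute row sum norms, and $\langle B,S\rangle=\operatorname{tr}(B'S)$. For a square matrix $S$, $S^\circ$ is $S$ with its diagonal set to zero and $S_I$ is a principal submatrix. For a data matrix, a subscript selects columns. $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.

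The letter $C$ denotes a constant and $\ell$ a power of $\log n$; both may change from line to line. We put $\omega=\exp(\sqrt{\log n})$, which grows faster than any $\ell$ and more slowly than any power of $n$. We write $a\lesssim b$ if $a\le\omega^Cb$. "With high probability" means with probability tending to one, uniformly in the parameters. All limits are taken as $n/T\to\kappa\in(0,\infty)$.

## 2 The latent factor model

We use the model of PX,
$$
y_{it}=\gamma_i'f_t+u_{it},\qquad u_{it}=\sigma_i\Big(\varepsilon_{it}+\lambda_T\sum_{j=1}^nw_{ij}\varepsilon_{jt}\Big),\tag{1}
$$
for $i\le n$ and $t\le T$. In terms of $T\times n$ matrices, $Y=L+U$ with $L=F\Gamma'$. The hypotheses are
$$
H_0:\lambda_T=0,\qquad H_{1T}:\lambda_T=c/\sqrt T,\quad c\ne0 .
$$

**Assumption 1.** $F$ and $\Gamma$ are arbitrary non-random matrices with $m=m_n\ge1$ columns.

**Assumption 2.** The $\varepsilon_{it}$ are independent $N(0,1)$, and $C_0^{-1}\le\sigma_i\le C_0$ for a constant $C_0>1$.

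**Assumption 3.** $W=(w_{ij})$ has zero diagonal and bounded absolute row and column sums. With $A=(a_{ij})=c(W+W')$, the limits
$$
\phi_k=\lim_{n\to\infty}\frac{1}{\sqrt{2\cdot k!}}\,\frac1n\sum_{i\ne j}a_{ij}^k,\qquad k=1,2,\dots,\tag{2}
$$
exist.

**Remark 1.** Columns of $F$ or $\Gamma$ may vanish, so $m$ is only an upper bound. Factors may trend or break, and may load on any subset of units with any strength. Random factors and loadings independent of the errors are covered by conditioning. Unit effects and observed common regressors count as factors. Assumption 2 is stronger than its counterpart in PX, who allow non-Gaussian errors.

**Remark 2.** The limits (2) always exist along a subsequence, and $\nu_q^2=\sum_{k\ge q}\phi_k^2$ is finite. For $k\ge2$,
$$
\sum|a_{ij}|^k\le C^{k-2}\sum a_{ij}^2,\qquad \sum a_{ij}^2\le\Big(\sum|a_{ij}|\Big)^{\frac{k-2}{k-1}}\Big(\sum|a_{ij}|^k\Big)^{\frac1{k-1}} .
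$$
Hence
$$
\nu_3>0\iff\phi_2>0\iff\phi_k>0\text{ for every even }k.\tag{3}
$$

A sequence of possibly randomized tests $\psi_n$ is *valid* if
$$
\limsup_n\ \sup_{F,\Gamma,\sigma}E_{H_0}\psi_n\le\alpha .
$$
The investigator does not know which unit occupies which position in the network. We therefore define the *guaranteed power* as
$$
\mathcal P_n(\psi_n)=\inf_{F,\Gamma,\sigma,\pi}E_{H_{1T}}\psi_n ,
$$
where $\pi$ ranges over permutations of the units and $W$ is replaced by $W^\pi=(w_{\pi(i)\pi(j)})$.

## 3 Filtering of latent factors and the higher-order CD tests

The factors are neither estimated nor counted. A small random group of units serves as a proxy for them.

**Step 1 (filtering).** Place each unit in a control group $\mathcal A$ independently with probability $\delta=1/\log n$. Let $G_0$ be the set of other units and $N=T-|\mathcal A|$. Let the $T\times N$ matrix $O$ be a uniformly random orthonormal basis of the orthogonal complement of the columns of $Y_{\mathcal A}$. Thus $O'Y_{G_0}$ contains rotated least squares residuals.

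Split its rows into blocks $0,1,\dots,5$ of lengths $N_0=\dots=N_4=\lfloor\delta T\rfloor$ and $N_5=N-5N_0$. Divide column $i$ by its root mean square $s_i$ over block 0, and call the resulting entries $x_{it}$.

For a set of units $G\subset G_0$, the CD statistic of order $k$ is
$$
CD_k=\binom{|G|}2^{-1/2}\binom{N_5}k^{-1/2}\sum_{\substack{i<j\\ i,j\in G}}\ \sum_{t_1<\dots<t_k}\ \prod_{r=1}^kx_{it_r}x_{jt_r},\tag{4}
$$
where the periods range over block 5. Up to standardization, $CD_1$ is the CD statistic and $CD_2$ is a centred LM statistic. The inner sum is an elementary symmetric polynomial, so (4) takes $O(kn^2T)$ operations. If this or any later step cannot be carried out, we set $CD_k=0$.

We say that the statistics are *regular from order $q$* if, for every fixed $K\ge q$,
$$
(CD_q,\dots,CD_K)'\to_d
\begin{cases}N(0,I)&\text{under }H_0,\\ N\big((\phi_q,\dots,\phi_K)',I\big)&\text{under }H_{1T},\end{cases}\tag{5}
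$$
uniformly over the permitted $F,\Gamma,\sigma$ and $\pi$.

**Proposition 1.** *Let Assumptions 1–3 hold with $m\le n^\beta$ for some $\beta<1/2$. Restrict the loadings by $\max_i\gamma_i'(\Gamma'\Gamma)^+\gamma_i\le\bar h$, where $\bar h\ge1/n$ and*
$$
m(\bar h\sqrt n)^{q-2}\le n^{-\epsilon}
$$
*for some integer $q\ge3$ and some $\epsilon>0$. Then, with $G=G_0$, the statistics are regular from order $q$.*

The proof is in Appendix A.1.

Suppose, for example, that $m$ is fixed, the loadings are bounded, and the smallest eigenvalue of $\Gamma'\Gamma$ is at least $n^a$ with $a>1/2$. This covers strong and semi-strong factors. Then $q=3$ is allowed, and no bias correction is needed. The condition of the proposition is unchanged if the loadings are multiplied by arbitrarily small constants.

## 4 Higher-order CD tests for models with arbitrary loadings

A factor with loadings $T^{-1/4}$ on $\sqrt n$ units creates about $n$ correlations of size $T^{-1/2}$, just as a network does. Such correlations are concentrated on few units, and the following steps remove enough of those units. Fix $\beta<1/2$ with $m\le n^\beta$, and put
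$$
Z^b=\frac{\sqrt T}{N_b}\Big(\sum_{t\in\text{block }b}x_tx_t'\Big)^\circ,\qquad x_t=(x_{it})_{i\in G_0}.
$$

**Step 2 (heavy rows).** Delete unit $j$ if $\hat\rho_j=\sum_iZ^1_{ij}Z^2_{ij}>\omega\sqrt n$. Call the remaining set $G_1$.

**Step 3 (fitted factor variances).** Let $\mathcal C$ be the set of positive semidefinite matrices $S$ on $G_1$, of rank at most $m$, such that
$$
\operatorname{tr}S\le\omega m\sqrt n,\qquad \max_j\sum_{i\ne j}S_{ij}^2\le4\omega\sqrt n,\qquad \|Z^3_I-S^\circ_I\|\le\omega\sqrt{|I|}\ \text{ for all }I\subset G_1 .
$$
Choose $\hat S\in\mathcal C$ and delete the units with $\hat S_{ii}>\omega^2m/\sqrt n$. Call the remaining set $G_2$. If $\beta<1/4$, put $G=G_2$ and stop.

**Step 4 (remaining large entries).** Put $\eta=(1-2\beta)/12$ and $\tau=n^{-\eta}$. Lemma S.3 constructs a finite family $\mathcal M$ of matrices on $G_2$ that approximates every member of $\mathcal C$ to within $3\tau$ off the diagonal. Each $M\in\mathcal M$ vanishes outside the rows and columns of a small set of units $K(M)$. For $M',M''\in\mathcal M$, define $B(M',M'')$ by
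$$
B_{ij}=\operatorname{sign}(M'_{ij}-M''_{ij})\,1\{|M'_{ij}-M''_{ij}|>9\tau\}.
$$
Choose $\hat M\in\mathcal M$ such that, for all these matrices $B$,
$$
|\langle B,Z^4_{G_2}-\hat M\rangle|\le4\tau\|B\|_F^2+n^{1-2\eta}.\tag{6}
$$
Put $G=G_2\setminus K(\hat M)$.

Let $q(\beta)=3$ if $\beta<1/4$. Otherwise let $q(\beta)$ be the smallest integer exceeding $2+12\beta/(1-2\beta)$.

**Theorem 1.** *Let Assumptions 1–3 hold with $m\le n^\beta$ and $\beta<1/2$, and let $G$ be given by Steps 1–4. Then the statistics (4) are regular from order $q(\beta)$, uniformly over all factors and loadings.*

The proof is in Appendix A.1.

**Remark 3.** Steps 3 and 4 search over exponentially many objects, and their thresholds are chosen for the asymptotic argument. They establish what is statistically possible. Proposition 1 gives the version that is easy to compute.

## 5 The power envelope

The first result of this section shows that the components $\phi_1$ and $\phi_2$ are lost to every valid test.

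**Proposition 2.** *Let Assumptions 1–3 hold with $m\to\infty$. Every valid test satisfies*
$$
\limsup_n\mathcal P_n(\psi_n)\le\Phi(\nu_3-z_\alpha).
$$

The proof is in Appendix A.2.

The second shows that sufficiently many factors hide the network altogether. It applies to any error covariance matrix near the identity.

**Proposition 3.** *Let $\mathcal E$ be a $T\times n$ matrix of independent $N(0,1)$ variables, and let $\Delta$ be symmetric with $\|\Delta\|\le1/2$. There is a constant $C$, depending only on $\kappa$, with the following property for large $n$. If*
$$
m\ge C(1+n\|\Delta\|)\log^2n,
$$
*then there are random matrices $L_0,L_1$ of rank at most $m$, independent of $\mathcal E$, such that the laws of $L_0+\mathcal E$ and $L_1+\mathcal E(I+\Delta)^{1/2}$ are within $C/n$ in total variation.*

The proof is in Appendix A.3.

Combining these results gives the main theorem.

**Theorem 2.** *Let Assumptions 1–3 hold with $m\to\infty$.*

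*(a) If $m\le n^\beta$ with $\beta<1/4$, the largest limiting guaranteed power of a valid test is $\Phi(\nu_3-z_\alpha)$. When $\nu_3>0$, it is attained by rejecting if*
$$
\sum_{k=3}^{K_n}\phi_kCD_k>z_\alpha\Big(\sum_{k=3}^{K_n}\phi_k^2\Big)^{1/2},
$$
*where $K_n\to\infty$ sufficiently slowly.*

*(b) If $m\le n^\beta$ with $\beta<1/2$, some valid test has limiting guaranteed power $\Phi(\nu_{q(\beta)}-z_\alpha)$. Moreover, for any even $k\ge q(\beta)$, the test that rejects if $CD_k>z_\alpha$ is valid and uses no information about $c$ or $W$. Its limiting guaranteed power is $\Phi(\phi_k-z_\alpha)$, which exceeds $\alpha$ whenever that of any valid test does.*

*(c) If $m\ge C\sqrt n\log^2n$ for a sufficiently large constant $C$, every valid test has $\limsup_n\mathcal P_n\le\alpha$. This remains true if $c$, $W$, $\pi$ and $\sigma$ are known.*

The proof is in Appendix A.4.

**Remark 4.** In the Monte Carlo design of PX, each interior unit has four neighbours with weight $1/4$. With $x=c^2/4$,
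$$
\phi_k^2=8x^k/k!,\qquad \nu_3^2=8(e^x-1-x-x^2/2).
$$
For $c=2.5$ this gives $\nu_3=2.81$, and the envelope at the 5 per cent level is $0.88$. The noncentrality of CD\* is linear in $c$, whereas $\nu_3$ grows like $e^{c^2/8}$. For $|c|\ge2\sqrt2$, $\nu_3$ exceeds $|\phi_1|$, the noncentrality of the CD test in a panel with no factors at all.

**Remark 5.** If $\max_{ij}|w_{ij}|\to0$, as when every unit has a growing number of equally weighted neighbours, then $\nu_3=0$ although $\phi_1$ need not vanish. Any guaranteed power against such a network at the rate $T^{-1/2}$ must come from restrictions on the factors.

## 6 Concluding remarks

With Gaussian errors and $n$ proportional to $T$, an unknown network of strength $T^{-1/2}$ with $\phi_2>0$ can be distinguished from $n^\beta$ arbitrary factors if $\beta<1/2$, and cannot be if $\beta>1/2$. The usable information lies in the third and higher powers of the residual correlations, and for $\beta<1/4$ all of it can be recovered.

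The exact envelope remains open for $1/4\le\beta<1/2$, where Proposition 2 and Theorem 2(b) only bracket it, and for bounded $m$. We have not treated non-Gaussian or serially correlated errors, or unit-specific regressors. We do not know whether the screening can be done in polynomial time. All results are asymptotic, and small-sample performance has not been examined.

# Appendix

## A.1 Proofs of Proposition 1 and Theorem 1

We use the notation of Lemma S.1. Suppose that $G$ does not depend on the errors in block 5 and that, with high probability and for some $\epsilon>0$,
$$
|G|=n-o(n),\quad \max_{i\ne j\in G}|\Theta_{ij}|\lesssim1,\quad \|\Theta_G\|_F^2\lesssim mn,\quad \sum_{i\ne j\in G}|\Theta_{ij}|^q\lesssim n^{1-\epsilon}.\tag{A.1}
$$
We first show that (5) follows. Condition on everything but the errors in block 5, and apply Lemma S.5 with
$$
Q=\operatorname{diag}(v_G)\big(I+A_G/\sqrt T+R_G\big)^{1/2}.
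$$
Lemma S.1 gives the conditions on $Q$ and $\mu_t$, and also
$$
\theta_{ij}\le|\Theta_{ij}|+\ell\sqrt{d_id_j/n}.
$$
The last term is at most $\ell$, and its squares sum to at most $\ell m^2$. The conditions on $\theta$ therefore hold, and $\sum\theta_{ij}^k=o(n)$ for $k\ge q$.

Since $\sum|H_{ij}|^k\le Cn$, Hölder's inequality shows that the remainder in (S.6) tends to zero. Furthermore, $H_{ij}=v_iv_j(a_{ij}+\sqrt TR_{ij})$, so
$$
\frac1n\Big|\sum_{i\ne j\in G}H_{ij}^k-\sum_{i\ne j}a_{ij}^k\Big|\le C\Big(\frac1n\sum_i|v_i-1|+\frac1{\sqrt T}+\frac{n-|G|}n\Big)\to0 .
$$
Thus $CD_k=CD_k(z)+\phi_k+o_p(1)$, with $\phi_k$ replaced by zero under $H_0$. Lemma S.6 now gives (5).

For Theorem 1, (A.1) is Lemma S.4.

For Proposition 1, all weights in the proof of Lemma S.1 may be taken equal to one. Then $\|O'L\|^2\le\ell n$ and $\|\Theta\|\le\ell\sqrt n$. Let $P$ be the projection onto the column space of $\Gamma$. Since $L=LP$, column $i$ of $O'L$ has squared norm at most $\ell nP_{ii}\le\ell n\bar h$. By (S.2), $d_i\le\ell\bar h\sqrt n$. Hence
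$$
\sum_{i\ne j}|\Theta_{ij}|^q\le(\ell\bar h\sqrt n)^{q-2}\|\Theta\|_F^2\le\ell(\bar h\sqrt n)^{q-2}mn\le\ell n^{1-\epsilon},
$$
and (A.1) holds with $G=G_0$. ∎

## A.2 Proof of Proposition 2

Let $P_0$ be the law under which the $y_{it}$ are independent $N(0,1)$. Let $U_k$ be (4) computed from $Y$ itself, using all units and periods.

We consider mixtures in which the rows of $Y$ are independent $N(0,I+\Delta)$ given a random matrix $\Delta$, with zero diagonal and $\|\Delta\|\le1/2$. Let $\Lambda$ be the density of such a mixture with respect to $P_0$. Let $\tilde\Delta$ be an independent copy of $\Delta$ and put $X=\Delta\tilde\Delta$. Gaussian integration gives
$$
E_0\Lambda^2=E\det(I-X)^{-T/2}=E\exp\Big\{\frac T2\operatorname{tr}X+\frac T4\operatorname{tr}X^2+O(T\|X\|\|X\|_F^2)\Big\}.\tag{A.2}
$$

In both mixtures below, $H=\sqrt T\Delta$ has bounded entries, $\|\Delta\|_F=O(1)$ and $\|\Delta\iota\|\to0$, where $\iota=n^{-1/2}(1,\dots,1)'$. Apply Lemmas S.5 and S.6 with $\mu_t=0$ and $Q=(I+\Delta)^{1/2}$. They show that the $U_k$ are asymptotically independent normal variables with unit variances and means $\lim(2\cdot k!)^{-1/2}n^{-1}\sum H_{ij}^k$.

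Lemma S.5 covers $k\ge2$. For $k=1$, note that $U_1$ is proportional to $\sum_ty_t'(\iota\iota'-I/n)y_t$. Hence
$$
\operatorname{Var}\{U_1-CD_1(z)\}\le C\big(\|\Delta\iota\|^2+\|\Delta\|_F^2/n^2\big)\to0 .
$$

*A mixture of alternatives.* Take $\pi$ uniform. Include one standard Gaussian factor with equal loadings, $\gamma_i^2=\sqrt2\max(-\phi_1,0)/(n\sqrt T)$. Choose $\sigma_i=1+O(1/T)$ so that each $y_{it}$ has variance one. Then $H$ has bounded row sums, and the limiting means are
$$
\bar\phi=(\bar\phi_1,\phi_2,\phi_3,\dots),\qquad\bar\phi_1=\max(\phi_1,0).
$$
In (A.2) we may take $X=HH^\pi/T$ with $H$ fixed. The remainder is then $O(1/n)$. By Lemma S.7, the density $\Lambda_1$ of this mixture satisfies
$$
E_0\Lambda_1^2\to\exp\|\bar\phi\|^2 .\tag{A.3}
$$

*A mixture of nulls.* Fix a large integer $r$. Let $p_0=\iota$. Let $p_1,\dots,p_r$ be independent and uniform on $\{\pm n^{-1/2}\}^n$, conditioned on $|p_s'p_{s'}|\le n^{-1/3}$ for $0\le s<s'\le r$. This event has probability tending to one. Put
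$$
\Omega=\sum_{s=0}^rh_sp_sp_s',\qquad h_0=\bar\phi_1\sqrt{2/T},\qquad h_1=\dots=h_r=\Big(\frac{2n\phi_2}{rT}\Big)^{1/2},
$$
and $\Delta=\Omega-(\operatorname{tr}\Omega/n)I$. This is a null model with $r+1$ Gaussian factors and $\sigma_i^2=1-\operatorname{tr}\Omega/n$. For large $r$ and $n$, $\|\Omega\|\le1/2$. The entries of $H$ are $O(n^{-1/2})$, and the limiting means are $\phi^0=(\bar\phi_1,\phi_2,0,0,\dots)$.

For $s,s'\ge1$ put $g_{ss'}=\sqrt n\,p_s'\tilde p_{s'}$. These variables converge jointly to independent standard normals, and
$$
\frac T2\operatorname{tr}X=\frac T2\sum_{s,s'\ge0}h_sh_{s'}\Big\{(p_s'\tilde p_{s'})^2-\frac1n\Big\}=\bar\phi_1^2+\frac{\phi_2}r\sum_{s,s'\ge1}(g_{ss'}^2-1)+o(1).
$$
We also have
$$
\|X-\Omega\tilde\Omega\|_F=O(1/n),\quad \|\Omega\tilde\Omega\|_F^2\le\operatorname{tr}\Omega\tilde\Omega=O_p(1/n),\quad 0\le\operatorname{tr}\{(\Omega\tilde\Omega)^2\}\le(\operatorname{tr}\Omega\tilde\Omega)^2 .
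$$
So the other terms in the exponent of (A.2) tend to zero in probability, and the whole exponent is at most $O(1)+(5\phi_2/r)\sum g_{ss'}^2$.

For a vector $e$ of independent random signs, an $n\times r$ matrix $P$ with $\|P\|^2\le2$, and $0<t<1/4$, Gaussian linearization gives $E\exp(t\|P'e\|^2)\le(1-4t)^{-r/2}$. Applied conditionally on the $\tilde p_s$, this proves uniform integrability for large $r$. The density $\Lambda_0$ of the null mixture therefore satisfies
$$
E_0\Lambda_0^2\to e^{\bar\phi_1^2-r\phi_2}(1-2\phi_2/r)^{-r^2/2}=\exp\|\phi^0\|^2+\epsilon_r,\tag{A.4}
$$
where $\epsilon_r\to0$ as $r\to\infty$.

*Comparison.* Let $\mathcal Z=(\mathcal Z_k)$ be independent standard normals and put $\mathcal L_\phi=\exp(\sum\phi_k\mathcal Z_k-\|\phi\|^2/2)$. Let $f$ be a bounded continuous function of finitely many coordinates. Expanding the square and using the limit laws of the $U_k$, together with (A.3) and (A.4), gives
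$$
E_0\{\Lambda_1-f(U_1,U_2,\dots)\}^2\to E\{\mathcal L_{\bar\phi}-f(\mathcal Z)\}^2,
$$
$$
E_0\{\Lambda_0-f(U_1,U_2,\dots)\}^2\to E\{\mathcal L_{\phi^0}-f(\mathcal Z)\}^2+\epsilon_r .
$$
Such functions are dense in $L^2$. Hence, for every $t>0$,
$$
\limsup_nE_0(\Lambda_1-t\Lambda_0)_+\le E(\mathcal L_{\bar\phi}-t\mathcal L_{\phi^0})_++t\sqrt{\epsilon_r}
=E\big(e^{\nu_3\mathcal Z_1-\nu_3^2/2}-t\big)_++t\sqrt{\epsilon_r}.
$$
For $t=e^{\nu_3z_\alpha-\nu_3^2/2}$, the last expectation equals $\Phi(\nu_3-z_\alpha)-t\alpha$.

Eventually $m\ge r+1$, so a valid test has $\limsup E_0\Lambda_0\psi_n\le\alpha$. Finally,
$$
\mathcal P_n(\psi_n)\le E_0\Lambda_1\psi_n\le tE_0\Lambda_0\psi_n+E_0(\Lambda_1-t\Lambda_0)_+ .
$$
Let $n\to\infty$ and then $r\to\infty$. ∎

## A.3 Proof of Proposition 3

Assume $\Delta\ne0$. For $s\in[0,1]$, let $\varphi_s$ be the density of a matrix with $T$ independent $N(0,\Sigma_s)$ rows, where $\Sigma_s=I+s\Delta$. We shall offset the change in $s$ by changing the law of the factors.

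*One factor.* Let $e$ be a vector of independent random signs, and let $P^\pm$ be the law of
$$
p=n^{-1/2}\{(I\pm\Delta/\|\Delta\|)/2\}^{1/2}e .
$$
Then $\|p\|\le1$ and $n\|\Delta\|(E^+pp'-E^-pp')=\Delta$.

Adding a factor $\sqrt h\,fp'$ with $f\sim N(0,I_T)$ multiplies $\varphi_s$ by
$$
(1+h\varrho)^{-T/2}\exp\Big\{\frac{h\sum_t(p'\Sigma_s^{-1}y_t)^2}{2(1+h\varrho)}\Big\}=\sum_{k\ge0}h^kD_k(p),\qquad\varrho=p'\Sigma_s^{-1}p\le2 .
$$
This Laguerre series converges in $L^2(\varphi_s)$ for $0\le h<1/2$. The inner product of two such ratios is $\{1-h\tilde h(p'\Sigma_s^{-1}\tilde p)^2\}^{-T/2}$.

Put $D_k^\pm=E^\pm D_k(p)$. For independent $p,\tilde p$, the variable $p'\Sigma_s^{-1}\tilde p$ is bounded by 2 and is sub-Gaussian with variance proxy $4/n$. Comparing coefficients therefore gives
$$
\|D_k^\pm\|_{L^2}^2=\binom{T/2+k-1}kE(p'\Sigma_s^{-1}\tilde p)^{2k}\le\Big\{C\,\frac{T/2+k}k\min\Big(\frac kn,1\Big)\Big\}^k\le C_1^{2k},\tag{A.5}
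$$
for a constant $C_1\ge2$. Since $D_1(p)$ is the score in the direction $pp'$,
$$
\partial_s\varphi_s=n\|\Delta\|(D_1^+-D_1^-)\varphi_s .\tag{A.6}
$$

*Matching moments.* Put $h_*=1/(2C_1)$ and $K=\lceil3\log_2n\rceil$. Markov's inequality for polynomials states that $|g'(0)|\le(2K^2/h_*)\max_{[0,h_*]}|g|$ when $\deg g\le K$. By the Hahn–Banach theorem, there is a signed measure $\varsigma=\varsigma^+-\varsigma^-$ on $[0,h_*]$ with total variation $\|\varsigma\|\le2K^2/h_*$ and
$$
\int h^k\,d\varsigma=1\{k=1\},\qquad 0\le k\le K .
$$
Let $J_0$ and $J_1$ be the measures on matrices $\sqrt h\,fp'$ obtained by giving $(h,p)$ the measures
$$
n\|\Delta\|(\varsigma^+\otimes P^++\varsigma^-\otimes P^-)\quad\text{and}\quad n\|\Delta\|(\varsigma^-\otimes P^++\varsigma^+\otimes P^-).
$$
Both have mass $\bar m=n\|\Delta\|\|\varsigma\|\le Cn\|\Delta\|\log^2n$. By (A.5) and (A.6),
$$
\|\partial_s\varphi_s-\varphi_s*(J_0-J_1)\|_{L^1}\le2\bar m\sum_{k>K}2^{-k}\le C/n .\tag{A.7}
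$$

*Many factors.* Let $\mathcal Q_s$ be the compound Poisson law with jump measure $(1-s)J_0+sJ_1$. Then $\partial_s\mathcal Q_s=-(J_0-J_1)*\mathcal Q_s$, so
$$
\partial_s(\varphi_s*\mathcal Q_s)=\{\partial_s\varphi_s-\varphi_s*(J_0-J_1)\}*\mathcal Q_s .
$$
Convolution with a probability measure does not increase the $L^1$ norm. Integrating (A.7) over $s$ gives $\|\varphi_1*\mathcal Q_1-\varphi_0*\mathcal Q_0\|_{L^1}\le C/n$.

A draw from $\mathcal Q_0$ or $\mathcal Q_1$ is the sum of a Poisson$(\bar m)$ number of matrices of rank at most one. If $m\ge e^2\bar m+\log n$, that number exceeds $m$ with probability at most $e^{-m}\le1/n$. Let $L_0$ and $L_1$ be these draws, replaced by zero on that event. ∎

## A.4 Proof of Theorem 2

Let $q=q(\beta)$. If $\nu_q=0$, the test that rejects with probability $\alpha$ attains $\Phi(\nu_q-z_\alpha)$. Otherwise, by Theorem 1, the test based on $\sum_{k=q}^K\phi_kCD_k$ is valid for each large fixed $K$. Its guaranteed power tends to $\Phi\{(\sum_{k=q}^K\phi_k^2)^{1/2}-z_\alpha\}$. The convergence is uniform in the parameters, so a diagonal argument gives $K_n\to\infty$ with limiting guaranteed power $\Phi(\nu_q-z_\alpha)$.

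Together with Proposition 2, this proves (a) and the first claim of (b). The rest of (b) follows from Theorem 1, Proposition 2 and (3).

For (c), apply Proposition 3 to $I+\Delta=(I+\lambda_TW)(I+\lambda_TW)'$, for which $\|\Delta\|\le C/\sqrt T$. Multiply column $i$ of both panels by $\sigma_i$. This gives a mixture of nulls and a mixture of alternatives whose total variation distance tends to zero. ∎

# Supplement: statements and proofs of the lemmas

Lemmas S.1–S.4 hold under Assumptions 1–3 with $m\le n^\beta$ and $\beta<1/2$, under either hypothesis. We take $A=0$ under $H_0$.

**Lemma S.1.** *Given $\mathcal A$, $Y_{\mathcal A}$, $O$ and block 0, the $x_t$ in the other blocks are independent $N(\mu_t,V)$. Here $\mu_t$, $t\le N$, are the rows of a matrix of rank at most $m$. Put*
$$
\Theta=\frac{\sqrt T}N\sum_{t\le N}\mu_t\mu_t',\qquad \Theta^b=\frac{\sqrt T}{N_b}\sum_{t\in\text{block }b}\mu_t\mu_t',\qquad d_i=\Theta_{ii},\qquad H=\sqrt T\,V^\circ .
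$$
*With high probability:*

*(i) There is a set $\mathcal R\subset G_0$ with $|G_0\setminus\mathcal R|\le\ell m$ and $\|\Theta_{\mathcal R}\|\le\ell\sqrt n$. Also $d_i\le2\sqrt T$ and $\operatorname{tr}\Theta\le\ell m\sqrt n$.*

*(ii) $\mu_{it}^2\le\ell d_i/\sqrt n$, $\ |\Theta^b_{ij}-\Theta_{ij}|\le\ell\sqrt{d_id_j/n}$ and $\Theta^b\preceq\ell\Theta$.*

*(iii) $V=\operatorname{diag}(v)(I+A_{G_0}/\sqrt T+R)\operatorname{diag}(v)$, where $\|R\|_\infty\le C/T$, $\ 0<v_i\le2$ and $\sum(v_i-1)^2\le\ell m$.*

*In particular, $\|H\|_\infty\le C$ and*
$$
|\Theta^b_{ij}-\Theta_{ij}|\le\ell,\qquad \sum_i(\Theta^b_{ij}-\Theta_{ij})^2\le\ell m,\qquad \|\Theta^b-\Theta\|_F\le\ell m .\tag{S.1}
$$

*Proof.* Let $\Pi$ be the population coefficient matrix in the regression of the errors in $G_0$ on those in $\mathcal A$. Then $\|\Pi\|\le C/\sqrt T$ and $U_{G_0}=U_{\mathcal A}\Pi+\tilde U$, with $\tilde U$ independent of $U_{\mathcal A}$. By the Schur complement formula, the rows of $\tilde U$ have the covariance matrix in (iii) with $\sigma_i$ in place of $v_i$.

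Since $O'U_{\mathcal A}=-O'L_{\mathcal A}$,
$$
O'Y_{G_0}=\bar X+O'\tilde U,\qquad \bar X=O'L_{G_0}+O'U_{\mathcal A}\Pi=O'(L_{G_0}-L_{\mathcal A}\Pi).\tag{S.2}
$$
Thus $\bar X$ has rank at most $m$. Given $\mathcal A$, the rows of $O'\tilde U$ are independent Gaussian vectors, independent of $(Y_{\mathcal A},O)$. Putting $\mu_{it}=\bar X_{ti}/s_i$ and $v_i=\sigma_i/s_i$ gives the conditional law. With high probability $N/T\to1$ and $\|U\|\le C\sqrt n$, so that $\|O'U_{\mathcal A}\Pi\|\le C$.

Given $Y_{\mathcal A}$, the matrix $\bar X$ is a fixed matrix premultiplied by a Haar orthogonal matrix. Concentration on the sphere, polarization and a union bound give the first two bounds in (ii), which are unaffected by rescaling the columns. The third holds because $N/N_b\le\ell$.

Together with Gaussian concentration in block 0, these bounds give
$$
s_i^2=\Big(\sigma_i^2+N^{-1}\sum_t\bar X_{ti}^2\Big)\{1+O(\ell/\sqrt n)\}.
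$$
Equivalently, $v_i^2+d_i/\sqrt T=1+O(\ell/\sqrt n)$. Hence $d_i\le2\sqrt T$, $v_i\le2$ and $\sum(v_i-1)^2\le4\operatorname{tr}\Theta/\sqrt T+\ell$.

It remains to bound $\Theta$. Cohen et al. (2015, Lemma 1) show that, for any $h>0$, there are weights $\varpi_i\in[0,1]$, at most $m/h$ of them different from one, such that the vectors $\varpi_i\gamma_i$ all have leverage at most $h$. Take $h=(\log n)^{-3}$ and let $\mathcal R^*=\{i:\varpi_i=1\}$.

By the matrix Chernoff inequality (Tropp, 2012), outside an event of probability at most $me^{-\delta/(8h)}$,
$$
\sum_{i\in\mathcal A}\gamma_i\gamma_i'\succeq\sum_{i\in\mathcal A}\varpi_i^2\gamma_i\gamma_i'\succeq\frac\delta2\sum_{i\le n}\varpi_i^2\gamma_i\gamma_i'\succeq\frac\delta2\sum_{i\in\mathcal R^*}\gamma_i\gamma_i' .
$$
Therefore
$$
\|O'L_{\mathcal R^*}\|^2\le(2/\delta)\|O'L_{\mathcal A}\|^2=(2/\delta)\|O'U_{\mathcal A}\|^2\le\ell n .
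$$
With $\mathcal R=\mathcal R^*\cap G_0$ this gives $\|\Theta_{\mathcal R}\|\le\ell\sqrt n$. Finally, $\operatorname{tr}\Theta\le m\|\Theta_{\mathcal R}\|+2\sqrt T\,|G_0\setminus\mathcal R|$. ∎

**Lemma S.2.** *With high probability, Step 2 deletes at most $\ell m\sqrt n$ units, $\|\Theta_{G_1}\|\le\ell\sqrt n$, and $\Theta^3_{G_1}\in\mathcal C$.*

*Moreover, let $b\in\{3,4\}$, and let $B$ be a symmetric matrix on $G_1$ with zero diagonal, determined before block $b$ is used. On the preceding bound for $\Theta_{G_1}$, and for $1\le u\le\ell n$,*
$$
|\langle B,(Z^b-(\Theta^b)^\circ-H)_{G_1}\rangle|\le\ell\|B\|_F\sqrt u\tag{S.3}
$$
*with conditional probability at least $1-4e^{-u}$.*

*Proof.* Condition as in Lemma S.1, and let $\rho_j=\sum_{i\ne j}\Theta_{ij}^2$. By (S.1), the mean of column $j$ of $Z^b$ is within squared distance $\ell m$ of column $j$ of $\Theta^\circ$.

For Gaussian variables, $\operatorname{Var}(x_{jt}w'x_t)\le3Ex_{jt}^2\,E(w'x_t)^2$. The covariance matrix of that column is therefore dominated by $\ell(I+\Theta/\sqrt n)$. This matrix has norm at most $\ell m$ and squared Frobenius norm at most $\ell(n+m^2)$. Blocks 1 and 2 are independent, so
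$$
|E\hat\rho_j-\rho_j|\le\ell(\sqrt{m\rho_j}+m),\qquad \operatorname{Var}\hat\rho_j\le\ell(m\rho_j+n).
$$
By hypercontractivity, a Gaussian polynomial of degree four lies within $\ell$ standard deviations of its mean with probability at least $1-n^{-2}$. With high probability, then, $|\hat\rho_j-\rho_j|\le\rho_j/2+\ell\sqrt n$ for all $j$.

Retained units thus have $\rho_j\le3\omega\sqrt n$, and deleted units have $\rho_j\ge\sqrt n$. Since $\sum_{j\in\mathcal R}\rho_j\le\|\Theta_{\mathcal R}\|\operatorname{tr}\Theta\le\ell mn$, at most $\ell m\sqrt n$ units are deleted. Also
$$
\|\Theta_{G_1\setminus\mathcal R}\|\le2\sqrt T+(3\ell m\omega\sqrt n)^{1/2}\le3\sqrt T .
$$
As $\Theta$ is positive semidefinite, $\|\Theta_{G_1}\|\le\|\Theta_{\mathcal R}\|+3\sqrt T\le\ell\sqrt n$.

The inner product in (S.3) is the sum of a linear and a centred quadratic form in the errors. The linear form has standard deviation at most $\ell\|B\|_F$, by the bound just proved. By the Hanson–Wright inequality, the quadratic form is at most $\ell(\|B\|_F\sqrt u+\|B\|u/\sqrt n)$ in modulus with probability at least $1-2e^{-u}$. This proves (S.3).

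Apply (S.3) with $B=(ww')^\circ$ and $u=10|I|\log n$, where $w$ ranges over a $1/4$-net of the unit sphere on $I$. A union bound gives $\|(Z^3-(\Theta^3)^\circ)_I\|\le\ell\sqrt{|I|}$ for all $I\subset G_1$. The other conditions defining $\mathcal C$ follow from Lemma S.1 and the bound on $\rho_j$. ∎

**Lemma S.3.** *Let $S\in\mathcal C$, and order the units of $G_2$ so that $S_{11}\ge S_{22}\ge\cdots$. For large $n$,*
$$
|S_{ij}|\le3\omega\quad(i\ne j),\qquad S_{jj}\le2\omega^2m/\sqrt j\quad(j>4m).\tag{S.4}
$$
*There is also a family $\mathcal M$ of symmetric matrices on $G_2$ with zero diagonal, determined by $\mathcal C$ and $\hat S$, such that:*

*(i) $\log|\mathcal M|\lesssim n^{1-4\eta}$.*

*(ii) Each $M\in\mathcal M$ vanishes outside the rows and columns of a set $K(M)$ with $|K(M)|\lesssim n^{1-10\eta}$.*

*(iii) For each $S\in\mathcal C$, some $M\in\mathcal M$ has $|S_{ij}-M_{ij}|\le3\tau$ for all $i\ne j$ in $G_2$.*

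*Proof.* Work on $G_2$. Put $D=S-\hat S$ and $\bar d=\omega^2m/\sqrt n=o(1)$. Then $\operatorname{rank}D\le2m$, $\|D_I^\circ\|\le2\omega\sqrt{|I|}$ and $|\hat S_{ij}|\le\bar d$. Taking $|I|=2$ gives the first bound in (S.4).

For the second, let $I=\{1,\dots,j\}$ and let $P$ project onto the range of $D_I$. Since $\operatorname{tr}D_I=\operatorname{tr}PD_I$,
$$
\sum_{i\le j}(1-P_{ii})D_{ii}=\operatorname{tr}(PD_I^\circ)\le4m\omega\sqrt j .
$$
Here $D_{ii}\ge S_{jj}-\bar d$ and $\sum_{i\le j}(1-P_{ii})\ge j/2$. Hence $S_{jj}\le\bar d+8m\omega/\sqrt j$, which proves (S.4).

We now encode $S$. Let $j_0$ be the larger of $4m$ and the number of diagonal entries above $\tau$. By (S.4), $j_0\lesssim m^2/\tau^2$. Entries with $i,j>j_0$ are at most $\tau$ in modulus and are coded as zero. Record the first $j_0$ units in order; they form $K(M)$. For each $j\le j_0$ it remains to encode the vector $(S_{ij})_{i>j}$.

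*Case $j\le4m$.* List the entries exceeding $\tau$ in modulus, rounded to multiples of $\tau$, and code the others as zero. There are at most $4\omega\sqrt n/\tau^2$ listed entries, and each takes $O(\log n)$ bits.

*Case $4m<j\le j_0$.* Put $x_j=\lceil S_{jj}\rceil$. Write $\hat S=\hat\Gamma\hat\Gamma'$, where the rows of $\hat\Gamma$ have norm at most one. For $w$ supported on $\{i>j\}$, positive semidefiniteness gives
$$
\Big(\sum_iw_iS_{ij}\Big)^2\le x_j\,w'Sw\le x_j\big(\|\hat\Gamma'w\|^2+x_j\|w\|^2+w'D^\circ w\big).
$$
Split $w$ into pieces of $s$ coordinates, in decreasing order of modulus. The Euclidean norms of the pieces sum to at most $\|w\|+\|w\|_1/\sqrt s$. Any two pieces involve at most $2s$ units, so
$$
|w'D^\circ w|\le3\omega\sqrt s\,\big(\|w\|+\|w\|_1/\sqrt s\big)^2 .
$$
With $s=\lceil9x_j^2\omega^2/\tau^4\rceil$ we obtain
$$
\Big|\sum_iw_iS_{ij}\Big|\le\sqrt{x_j}\,\|\hat\Gamma'w\|+r_j\|w\|+\tau\|w\|_1,\qquad r_j\lesssim x_j/\tau .
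$$
The right side is the support function of a sum of three compact convex sets. By separation, for $i>j$,
$$
S_{ij}=(\hat\Gamma a)_i+b_i+b_i',\qquad \|a\|^2\le x_j,\quad\|b\|\le r_j,\quad\max_i|b_i'|\le\tau .\tag{S.5}
$$

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that, in any seminorm $|\cdot|_*$, a Euclidean ball of radius $r$ has a $\tau$-net of log-cardinality at most $C(rE|g|_*/\tau)^2$, where $g$ is standard Gaussian. For $|a|_*=\max_i|(\hat\Gamma a)_i|$ and $r^2=x_j$, this bound is $Cx_j\log n/\tau^2$. The net depends only on $\hat S$ and $x_j$.

Record $x_j$ and a net point $\bar a$ within $\tau$ of $a$, and code $S_{ij}$ as $(\hat\Gamma\bar a)_i$. By (S.5), the error is at most $3\tau$ unless $|b_i|>\tau$. There are at most $r_j^2/\tau^2\lesssim x_j^2/\tau^4$ such entries, and we list them as in the first case.

By (S.4), $\sum_{4m<j\le j_0}x_j^2\lesssim m^2/\tau^2$. Also $m\sqrt n\le n^{1-6\eta}$ and $m^2\le n^{1-12\eta}$. The whole code therefore has length
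$$
\lesssim m\sqrt n/\tau^2+m^2/\tau^6\lesssim n^{1-4\eta}.
$$
Let $\mathcal M$ be the set of decoded matrices. ∎

**Lemma S.4.** *With high probability, Steps 2–4 can be carried out and $G$ satisfies (A.1) with $q=q(\beta)$.*

*Proof.* Step 3 deletes at most $n/\omega$ units, by the bound on $\operatorname{tr}\hat S$. Lemmas S.2 and S.3 and (S.1) then give the first three parts of (A.1). By (S.1), it suffices to prove the fourth for $S=\Theta^3_{G_2}$, which has $\|S\|\le\ell\sqrt n$.

Suppose first that $\beta<1/4$. In the order of Lemma S.3, $|S_{ij}|\le S_{jj}$ for $i>j$, and $\sum_iS_{ij}^2\le\|S\|S_{jj}$. Hence
$$
\sum_{i>j}|S_{ij}|^3\le4m\cdot3\omega\cdot4\omega\sqrt n+\|S\|\sum_{j>4m}S_{jj}^2\lesssim m^2\sqrt n\le n^{1/2+2\beta}.
$$

Now suppose that $\beta\ge1/4$, and let $M^*\in\mathcal M$ approximate $S$. Apply (S.3) to all the matrices $B$ of Step 4, with $u=2\log|\mathcal M|+\log n$. Each $B$ vanishes outside the rows and columns of $K(M')\cup K(M'')$, so $|\langle B,H_{G_2}\rangle|\lesssim n^{1-10\eta}$. Using (S.1) for $\Theta^4-\Theta^3$, we get
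$$
|\langle B,Z^4_{G_2}-M^*\rangle|\le3\tau\|B\|_F^2+\ell\|B\|_F(\sqrt u+m)+\omega^Cn^{1-10\eta}\le4\tau\|B\|_F^2+\omega^Cn^{1-3\eta}.
$$
So $M^*$ satisfies (6), and $\hat M$ exists. For $B=B(M^*,\hat M)$,
$$
9\tau\|B\|_F^2\le\langle B,M^*-\hat M\rangle\le8\tau\|B\|_F^2+2n^{1-2\eta}.
$$
Thus $B$ has at most $2n^{1-\eta}$ non-zero entries.

On $G$ we have $\hat M=0$. All but $2n^{1-\eta}$ off-diagonal entries of $S_G$ are therefore at most $12\tau$ in modulus, and
$$
\sum_{i\ne j\in G}|S_{ij}|^q\lesssim\tau^{q-2}mn+n^{1-\eta}.
$$
The result follows because $(q-2)\eta>\beta$. ∎

**Lemma S.5.** *Compute (4) from $x_t=\mu_t+Qz_t$, where the $z_t$ are independent standard Gaussian vectors, $|G|/n\to1$ and $N_5/T\to1$. Let $CD_k(z)$ be the same statistic computed from the $z_t$. Put $V=QQ'$, $H=\sqrt TV^\circ$ and*
$$
\theta_{ij}=T^{-1/2}\Big|\sum_t\mu_{it}\mu_{jt}\Big|+\max_t|\mu_{it}\mu_{jt}| .
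$$
*Suppose that $m\le n^\beta$ with $\beta<1/2$, and that*
$$
\|Q\|\le C,\qquad \|Q-I\|_F^2+\max_t\|\mu_t\|^2\lesssim m,\qquad \max_{i,t}|\mu_{it}|\lesssim1,
$$
$$
\max_{i\ne j}(\theta_{ij}+|H_{ij}|)\lesssim1,\qquad \sum_{i\ne j}(\theta_{ij}^2+H_{ij}^2)\lesssim mn .
$$
*Then, for fixed $k\ge2$, $\operatorname{Var}\{CD_k-CD_k(z)\}\lesssim m^2/n$, which tends to zero, and*
$$
E\,CD_k=\frac{1+o(1)}{\sqrt{2\cdot k!}\;n}\sum_{i\ne j}H_{ij}^k+O\Big(\frac1n\sum_{r=1}^k\sum_{i\ne j}\theta_{ij}^r|H_{ij}|^{k-r}\Big).\tag{S.6}
$$

*Proof.* Let $e_r$ be the elementary symmetric polynomial of degree $r$. Newton's identities give
$$
|e_r(b)|\le C\Big(\Big|\sum_tb_t\Big|+\|b\|\Big)^r.\tag{S.7}
$$
Put $b_{ijt}=Ex_{it}x_{jt}=\mu_{it}\mu_{jt}+V_{ij}$. The inner sum in (4) has mean
$$
e_k(b_{ij\cdot})=\sum_{r=0}^k\binom{N_5-r}{k-r}V_{ij}^{k-r}\,e_r\big((\mu_{it}\mu_{jt})_t\big).
$$
Applying (S.7) to the terms with $r\ge1$ proves (S.6).

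Let $\xi_{ijt}=x_{it}x_{jt}-b_{ijt}$, and let $\Psi_t$ be the covariance matrix of $(\xi_{ijt})_{i<j}$. For symmetric $B$,
$$
\operatorname{Var}(x_t'Bx_t)=2\|Q'BQ\|_F^2+4\|Q'B\mu_t\|^2 .
$$
Hence $\|\Psi_t\|\lesssim m$, and the diagonal entries of $\Psi_t$ are $\lesssim1$.

Before normalization, the centred statistic is a sum of uncorrelated terms, one for each set $\mathcal T$ of $l$ periods with $1\le l\le k$:
$$
\sum_{i<j}e_{k-l}\big((b_{ijt})_{t\notin\mathcal T}\big)\prod_{t\in\mathcal T}\xi_{ijt}.
$$
The squared normalizing constant is $O(n^{-2}T^{-k})$.

*Terms with $l<k$.* The products have as covariance matrix the Hadamard product of the $\Psi_t$, $t\in\mathcal T$. Schur's inequality, $\|\Psi\odot\Psi'\|\le\|\Psi\|\max_e\Psi'_{ee}$ for positive semidefinite matrices, shows that its norm is $\lesssim m$. By (S.7), the squared coefficients have sum $\lesssim T^{k-l}mn$. There are at most $T^l$ sets $\mathcal T$, so the normalized variance is $\lesssim m^2/n$.

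*Terms with $l=k$.* Write $\xi_{ijt}=z_{it}z_{jt}+\zeta_{ijt}$, and let $\Psi_t^\zeta$ be the covariance matrix of $(\zeta_{ijt})_{i<j}$. Its entries are $\lesssim1$ and its norm is $\lesssim m$. The identity $x_ix_j-z_iz_j=(x_i-z_i)x_j+z_i(x_j-z_j)$ gives
$$
\operatorname{tr}\Psi^\zeta_t\lesssim nE\|x_t-z_t\|^2\lesssim nm,\qquad\text{hence}\qquad\|\Psi_t^\zeta\|_F^2\lesssim nm^2 .
$$
Expand the product over $\mathcal T$. The parts with no factor $\zeta$ add up to $CD_k(z)$. A part with both kinds of factor has variance $\lesssim nm$, because $(z_{it}z_{jt})_{i<j}$ has identity covariance matrix. The part with only factors $\zeta$ has variance $\lesssim\max_t\|\Psi_t^\zeta\|_F^2$, by the Cauchy–Schwarz inequality and $k\ge2$. Summing over $\mathcal T$ and normalizing again gives $\lesssim m^2/n$. ∎

The next result is essentially due to He et al. (2021). We include a short proof for the Gaussian case.

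**Lemma S.6.** *For fixed $K$, $(CD_1(z),\dots,CD_K(z))'\to_dN(0,I)$.*

*Proof.* $CD_k(z)$ has variance one and belongs to the Wiener chaos of order $2k$. For unit-variance elements of distinct fixed chaoses, convergence of each fourth moment to 3 implies joint convergence to independent standard normals (Nualart and Peccati, 2005; Peccati and Tudor, 2005).

A term of the fourth moment is indexed by four pairs of units and four sets of $k$ periods. It vanishes unless every $z_{it}$ occurs an even number of times. It then involves at most 4 units and $2k$ periods, and terms involving fewer of either are negligible.

With four units, the pairs form either a 4-cycle or two disjoint doubled pairs, and pairs that share a unit must have the same set of periods. A 4-cycle therefore involves only $k$ periods. The doubled pairs contribute $3+o(1)$. ∎

**Lemma S.7.** *Let $H$ be symmetric with zero diagonal and $\|H\|_\infty\le C$. Suppose that $(2\cdot k!)^{-1/2}n^{-1}\sum H_{ij}^k\to\bar\phi_k$ for all $k$. For a uniform permutation $\pi$,*
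$$
E\exp\Big[\tfrac12\operatorname{tr}(HH^\pi)+\tfrac1{4T}\operatorname{tr}\{(HH^\pi)^2\}\Big]\to\exp\sum_{k\ge1}\bar\phi_k^2 .
$$

*Proof.* The second term in the exponent is bounded. We show that it tends to zero in mean. Write the trace as $\sum H_{ij}H^\pi_{jk}H_{kl}H^\pi_{li}$. Over distinct indices, $\sum|H_{ij}H_{kl}|\le Cn^2$ and $E|H^\pi_{jk}H^\pi_{li}|\le C/n^2$. When $i=k$ or $j=l$, the corresponding bounds are $Cn$ and $C/n$. The trace therefore has bounded mean modulus.

Let $\chi=\sum_{i<j}H_{ij}H^\pi_{ij}$ be the first term. We claim that $Ee^{t|\chi|}$ is bounded in $n$ for each $t>0$. Split the units into four nearly equal groups, so that every pair lies in one of the six unions of two groups.

Reveal $\pi$ on one such union, one unit at a time. Each step adds to $\sum|H_{ij}H^\pi_{ij}|$ an amount that is at most $C$ and has conditional mean at most $C/n$. The exponential moment of this sum is thus at most $(1+C_t/n)^n$. Hölder's inequality over the six unions proves the claim.

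It remains to find the limiting moments of $\chi$. Expand $E\chi^p$ over $p$ ordered pairs of units, and group the terms by the pattern of coincidences among the indices. A pattern is a loopless multigraph with $v$ vertices and $g$ components, where $v\ge2g$. It contributes
$$
\frac{2^{-p}\,\mathcal S^2}{n(n-1)\cdots(n-v+1)},
$$
where $\mathcal S$ is the sum of $\prod H_{ij}$ over injective labellings of the pattern. Summing along a spanning forest gives $|\mathcal S|\le C^pn^g$. Only patterns with $v=2g$ survive in the limit, and these are disjoint unions of multiple edges.

A partition of the $p$ pairs into blocks of sizes $k_1,\dots,k_g$ corresponds to $2^{p-g}$ such patterns. Together they contribute, in the limit,
$$
\prod_{r=1}^g\frac12\Big(\lim\frac1n\sum_{i\ne j}H_{ij}^{k_r}\Big)^2=\prod_{r=1}^gk_r!\,\bar\phi_{k_r}^2 .
$$
The limiting moments are thus those associated with the cumulants $k!\,\bar\phi_k^2$. The exponential bound allows summation over $p$, giving $Ee^\chi\to\exp\sum\bar\phi_k^2$. The same bound allows the second term of the exponent to be dropped. ∎

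# References

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Annals of Statistics*, 38.

Alon, N. and Klartag, B. (2017). Optimal compression of approximate inner products and dimension reduction. *Proceedings of FOCS*.

Bailey, N., Holly, S. and Pesaran, M. H. (2016). A two-stage approach to spatio-temporal analysis with strong and weak cross-sectional dependence. *Journal of Applied Econometrics*, 31.

Breusch, T. S. and Pagan, A. R. (1980). The Lagrange multiplier test and its applications to model specification in econometrics. *Review of Economic Studies*, 47.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 19.

Chudik, A., Pesaran, M. H. and Tosetti, E. (2011). Weak and strong cross-section dependence and estimation of large panels. *Econometrics Journal*, 14.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *Proceedings of ITCS*; arXiv:1408.5099.

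Fan, J., Masini, R. and Medeiros, M. C. (2023). Bridging factor and sparse models. *Annals of Statistics*, 51.

Feng, L., Jiang, T., Liu, B. and Xiong, W. (2022). Max-sum tests for cross-sectional independence of high-dimensional panel data. *Annals of Statistics*, 50.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Annals of Statistics*, 49.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combinatorics, Probability and Computing*, 4.

Juodis, A. and Reese, S. (2022). The incidental parameters problem in testing for remaining cross-section correlation. *Journal of Business & Economic Statistics*, 40.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

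Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Annals of Probability*, 33.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics*, 41.

Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society*, 97.

Peccati, G. and Tudor, C. A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*.

Pesaran, M. H. (2004). General diagnostic tests for cross section dependence in panels. CESifo Working Paper 1229.

Pesaran, M. H. and Xie, Y. (2021). How to detect network dependence in latent factor models? A bias-corrected CD test. arXiv:2109.00408, revised version.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

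Wee, T. L. H. and Mao, C. (2025). Cluster expansion of the log-likelihood ratio: optimal detection of planted matchings. arXiv:2512.14567.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
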